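# Memory Limits for Averaging in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard methods for averaging time series under dynamic time warping (DTW) scan the sample and keep only a few running averages. This article shows that this design limits their accuracy, whatever the update rule and the computing time. Consider a mean of length $n$, a random sample of $N$ series of length $m$, and an algorithm that keeps $S$ bits and makes $q$ passes in a fixed order. Put $\Lambda=q\log(mN)$. We prove unconditionally that, for some distribution, the relative error of the algorithm is at least $\Lambda^{-c}(\sqrt{m/S}+m/S)$ with probability 0.9. Here $c$ is an absolute constant, and we assume $\Lambda^c\le n\le m$, $n\le S\le m^2$ and $N\ge S\Lambda^c$. Hence pairwise averaging in a fixed order has an error floor for series of equal length, and no constant approximation ratio when the sample series are polynomially longer than the mean. On integer data, a three-pass algorithm with exponential running time attains the bound up to a factor of $n^2$ and logarithmic factors in the memory.

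## 1 Introduction

A Euclidean mean can be computed by folding one point after another into a running average. The same procedure converges to the mean of a distribution in every Hadamard space [22]. Whether it can work for time series under DTW has been disputed. The goal there is to minimize the Fréchet function

$$F(z)=\frac1N\sum_{j=1}^N \operatorname{dtw}^2\big(z,x^{(j)}\big)$$

of a sample $x^{(1)},\dots,x^{(N)}$ over time series $z$ of a given length.

Petitjean et al. [19] blamed pairwise averaging for the weak results of early algorithms and proposed the batch method DBA. Schultz and Jain [21] then found that their stochastic subgradient method (SSG), which averages pairwise, outperforms DBA on large samples. They asked how incremental methods behave in general, and recommended two lines of research: better pairwise schemes and more advanced nonsmooth optimization.

We study what the methods on both sides have in common: they replace the sample by a few time series. The contributions are:

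1. An unconditional lower bound on the error of every mean algorithm that scans the sample in a fixed order with bounded memory, in the parameter range stated above (Theorem 3.1).
2. A three-pass algorithm for integer data showing that the dependence on memory and sample length is optimal when the mean is short (Theorem 4.1).

The lower bound holds for independent, identically distributed univariate series. Suppose that the sample size is polynomial in $n$ and at least $m^2$, and that the number of passes, the number of stored averages and the precision are polylogarithmic. Then the bound has two consequences:

- **Equal lengths.** If $m=n$, the worst-case relative error is at least $1/\operatorname{polylog}n$, even for a sample of size $n^{100}$.
- **Longer sample series.** If $m=n^{1+\delta}$ for a fixed $\delta>0$, the worst-case approximation ratio is at least $n^\delta/\operatorname{polylog}n$.

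In this regime, neither research direction of [21] yields an approximation scheme with inverse polynomial error. The results are asymptotic, the constant $c$ is large, and nothing is claimed about benchmark data.

Section 2 fixes the model and reviews earlier work. Section 3 states the lower bound, Section 4 presents the algorithm, and Section 5 concludes. The appendix contains the proofs.

## 2 Background and Related Work

### 2.1 The DTW Distance and Fréchet Functions

All time series are univariate, and $\log$ has base two. A *warping path* $p$ of order $n\times m$ leads from $(1,1)$ to $(n,m)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. It *aligns* $z_i$ with $x_j$ if $(i,j)\in p$. For $z\in\mathbb R^n$ and $x\in\mathbb R^m$, let

$$C_p(z,x)=\sum_{(i,j)\in p}(z_i-x_j)^2,\qquad \operatorname{dtw}^2(z,x)=\min_pC_p(z,x).$$

As in [21], the Fréchet function $F$ is defined on $\mathbb R^n$, and the sample length $m$ may differ from $n$. Let $F_*$ be its minimum. If $F_*>0$, the *relative error* of $z$ is $F(z)/F_*-1$. The Fréchet function of a distribution is $z\mapsto\mathbb E\operatorname{dtw}^2(z,x)$.

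### 2.2 Mean Algorithms with Bounded Memory

**Definition 2.1.** A *$(q,S)$-algorithm* reads its $N$ input items $q$ times, always in the same order. Each pass is an *epoch*. Between two reads it keeps a state of $S$ bits. The next state is an arbitrary function of the state, the current item, its position, the epoch and a random string. The output is a function of the final state and the random string.

Neither the random string nor the working space used within a single read is charged. When implemented with finite precision, the following methods are of this kind.

- DBA stores $O(n)$ numbers and uses one epoch per iteration.
- SSG stores $O(n)$ numbers, whether it runs online or in cyclic order, and for any step sizes.
- Sequential and tournament schemes [13] with averages of length $n$ store $O(n\log N)$ numbers.
- A method that makes $q$ evaluations of $F$ and a subgradient needs $q$ epochs and $O(qn)$ numbers, because it can store all answers. This includes bundle, cutting plane and gradient sampling methods.

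The model does not cover reshuffling between epochs. Nor does it cover methods that compare all pairs of sample series, such as prioritized shape averaging [18].

### 2.3 Related Work

**DTW means.** Exact means can be computed in exponential time [4], and the problem is NP-hard [7]. Approximation algorithms are known for short means [6], as are coresets for DTW medians [8]. DBA can take exponentially many iterations [5]. None of these results restricts an algorithm with unlimited computing time.

The closest lower bound is due to Braverman et al. [3]. They show that approximating one DTW distance within a factor $\alpha$ takes $\Omega(m/\alpha)$ bits of one-way communication. That bound concerns a single distance and never exceeds the size of one series. Ours concerns finding a mean, allows many passes, and persists when the memory holds many series.

**Learning with bounded memory.** Raz [20] proved that learning an $r$-bit parity in one pass takes $\Omega(r^2)$ bits or exponentially many examples. Lyu et al. [16] extended this to a constant number of passes. For one pass and labels with bias $\varepsilon$, the bound $\Omega(r^2/\varepsilon)$ of [11] was recently improved to $\Omega(r^2/\varepsilon^2)$ [17]; see also [23].

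We need a bound of this type for many passes and for observations that each exclude a small fraction of the hypotheses. We prove it in Section A.3. The proof uses the idea that bounded independence plus noise fools small-space computation [14, 10].

**Other techniques.** Simulating formulas by sequence alignment goes back to [2, 1]. Here we must also force an arbitrary real-valued near-minimizer to encode an assignment, and control its alignment cost exactly. Our algorithm combines sensitivity sampling [15], used for DTW in [8], with multilevel estimation [12].

## 3 The Memory Requirement of the Sample Mean Problem

### 3.1 The Lower Bound

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $m,N\ge2$ and $\Lambda=q\log(mN)$, and suppose that*

$$\Lambda^c\le n\le m,\qquad n\le S\le m^2,\qquad N\ge S\Lambda^c .$$

*For every $(q,S)$-algorithm there is a distribution on integer time series of length $m$, with entries in $[-2m,2m]$, such that the following holds. On $N$ independent draws, with probability at least $0.9$, we have $F_*>0$ and the output $z\in\mathbb R^n$ satisfies*

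$$F(z)\ \ge\ \Big(1+\Lambda^{-c}\Big(\sqrt{\tfrac mS}+\tfrac mS\Big)\Big)F_* .$$

*This holds for the Fréchet function of the sample and for that of the distribution.*

The sample size enters the error bound only through its logarithm. The case $q=1$ for the distribution is the online setting of [21]. Taking $S=Bnw$ gives the following consequence.

**Corollary 3.2.** *Let $q,B,w\le\operatorname{polylog}n$, $n\le m$ and $m^2\le N\le n^{O(1)}$, with $n$ sufficiently large. Suppose that an algorithm makes $q$ epochs in a fixed order and stores at most $B$ series of length $n$ with $w$-bit entries. Then for some distribution its relative error is at least $m/(n\operatorname{polylog}n)$ with probability at least $0.9$.*

### 3.2 Why Running Averages Fail

A long constant run in a sample series multiplies the cost of one wrong element of $z$ by almost $m$. A defect of $z$ can therefore dominate $F(z)$ even if only a fraction of about $1/m$ of the sample reveals it.

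We build samples in which every good average encodes a bit string $y$. Some sample series test $y$ and reject a fraction $1/K$ of all strings. A hidden string is rejected less often than typical strings, by a factor $1-\varepsilon$. One test carries about $\varepsilon^2/K$ bits of information about the hidden string. We show that a memory much smaller than $K/\varepsilon^2$ cannot accumulate this information.

The choice $K\approx m$ gives the term $\sqrt{m/S}$, and the choice $\varepsilon=1$ gives the term $m/S$. For the first term, all other alignment costs must be independent of $y$, since they would otherwise conceal the signal.

## 4 A Mean Algorithm That Approaches the Bound

Suppose that $n\le m$ and that all sample entries are integers in $[-H,H]$, where $H\ge1$. The algorithm stores many coarse summaries of sample series and a few fine ones.

**Lemma 4.0.** *For every sample series $x$ and $\theta\in(0,1]$ there is a function $\psi$, described by $O(n\theta^{-2}\log(2mH))$ bits, such that $|\psi(z)-\operatorname{dtw}^2(z,x)|\le\theta\operatorname{dtw}^2(z,x)$ for all $z\in\mathbb R^n$.*

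Let $\psi_{j,i}$ be this function for $x^{(j)}$ and $\theta=2^{-i-1}$, where $i\ge0$, and put $\psi_{j,-1}=0$.

Let $\mathcal G$ be the set of series of length $n$ whose entries are fractions in $[-H,H]$ with denominator at most $Nm$. Let $d_F(z,x)=\min_p\max_{(i,j)\in p}|z_i-x_j|$ be the discrete Fréchet distance. For a parameter $\delta>0$, put

$$\delta'=\min\{\delta,\tfrac12\},\qquad I=\lceil\log(1/\delta')\rceil,\qquad T=\frac{32(I+1)\,m\ln(200|\mathcal G|)}{\delta\delta'} .$$

**Algorithm 1.**

1. *First epoch.* Pick a sample series uniformly at random. Store a series $z^0\in\mathcal G$ of least DTW distance to it.
2. *Second epoch.* Compute $W=\frac1N\sum_jd_F^2(z^0,x^{(j)})$. If $W=0$, return $z^0$.
3. *Third epoch.* Put $\sigma_j=1+d_F^2(z^0,x^{(j)})/W$. Independently for each $j$ and $0\le i\le I$, store $\Delta_{j,i}=\psi_{j,i}-\psi_{j,i-1}$ with probability $\pi_{j,i}=\min\{1,\,T4^{-i}\sigma_j/N\}$.
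4. *Output.* Return a minimizer over $\mathcal G$ of $\hat F+\delta R$, where
$$\hat F=\frac1N\sum_{\text{stored}}\frac{\Delta_{j,i}}{\pi_{j,i}},\qquad R(z)=d_F^2(z,z^0)+W .$$

**Theorem 4.1.** *Let $\varepsilon>0$ and $L=\log(mNH(2+1/\varepsilon))$. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. On every sample as above, with probability at least $0.9$, Algorithm 1 keeps*

$$O\big(nL+mn^2L^4(\varepsilon^{-1}+\varepsilon^{-2})\big)$$

*bits and returns $z$ with $F(z)\le(1+\varepsilon)F_*$.*

The last step takes time exponential in $n$.

Suppose that $n=m^{o(1)}$, $3\le q\le m^{o(1)}$ and $N\le m^{O(1)}$, and that the entries lie in $[-2m,2m]$. In the range of Theorem 3.1, and for $S\ge n\log^2m$, the two theorems show that the best worst-case relative error is

$$\Big(\sqrt{m/S}+m/S\Big)\,m^{\pm o(1)} .$$

## 5 Conclusion

Under DTW, a few running averages cannot stand in for the sample. In the range of Theorem 3.1, relative error $\varepsilon$ requires memory of order $m(\varepsilon^{-1}+\varepsilon^{-2})$, up to powers of $\Lambda$. For short means and integer data, this order is also sufficient up to lower-order factors. The obstacle applies to incremental and batch methods alike, and does not depend on their update rules.

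Two questions remain open. The first is the factor $n^2$ between the bounds. In particular, for $m=n$ we do not know whether near-linear memory suffices for a constant approximation ratio. The second is whether reshuffling between epochs can help.

## A Theoretical Background and Proofs

### A.1 Formulas as Words

Let $\Phi$ be a formula with binary gates $\wedge$ and $\vee$. Give each leaf and each $\vee$-gate its own letter. A letter $a$ has two orientations, $a^+$ and $a^-$. A *test* $\tau$ assigns to each leaf $a$ one of four words: the empty word, $a^+$, $a^-$ or $a^+a^-$.

Define words $X$ and $Z$ recursively as follows.

| Formula | $X$ | $Z$ |
|---|---|---|
| leaf $a$ | $\tau(a)$ | $a$ |
| $\Phi_1\wedge\Phi_2$ | $X_1X_2$ | $Z_1Z_2$ |
| $\Phi_1\vee\Phi_2$ with letter $g$ | $X_1g^+X_2$ | $Z_1\,g^+U_2U_1\,g^+Z_2$ |

Here $U$ is the word $X$ of the test that assigns $a^+a^-$ to every leaf $a$. Every $X$ is a subsequence of $U$. If $\Phi$ has $\lambda$ leaves, then $|U|\le3\lambda$ and $|Z|=O(\lambda^2)$.

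The position of $Z$ created by the first row is the *home* of its leaf. An *orientation* $\omega$ gives a sign to every position of $Z$ and produces a word $Z^\omega$. It is *standard* if all positions other than homes keep the signs in the table.

Call a leaf $a$ true if $\tau(a)$ is empty or equals the oriented letter at its home. Thus a test can turn each leaf into a constant or a literal. We say that $\omega$ *passes* $\tau$ if $\Phi$ is then true. This depends only on the signs at the homes.

Identify the letters with positive integers at least four apart. Let $[w]$ arise from a word $w$ by replacing $a^+$ with $(a-1,a+1)$ and $a^-$ with $(a+1,a-1)$.

**Lemma A.1.** *If $\omega$ is standard and passes $\tau$, then $X$ is a subsequence of $Z^\omega$. Conversely, for any $\omega$, if $[X]$ is a subsequence of $[Z^\omega]$, then $\omega$ passes $\tau$.*

*Proof.* Use induction. Leaves are immediate. So are $\wedge$-gates, because the two alphabets are disjoint.

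Consider a $\vee$-gate. If $\Phi_1$ is true, embed $X$ in $Z_1g^+U_2$. If $\Phi_2$ is true, embed it in $U_1g^+Z_2$. For the converse, the first entry of $[g^+]$ is mapped into one of the two occurrences of $g$. In the first case $[X_1]$ embeds in $[Z_1^\omega]$, and in the second $[X_2]$ embeds in $[Z_2^\omega]$. ∎

Let $r$ and $K$ be powers of two. We use the formula

$$\Phi=(\Pi_1\vee\dots\vee\Pi_{\log K})\vee e ,$$

where $e$ is a leaf. Each $\Pi_i$ is the parity formula on $r$ inputs obtained recursively from $u\oplus v=(u\wedge\neg v)\vee(\neg u\wedge v)$, with negations pushed to the leaves. It has $r^2$ leaves, each belonging to one of the $r$ inputs.

For $y\in\{0,1\}^r$, let $\omega_y$ be the standard orientation in which the home of $e$ has sign $+$ and the homes belonging to input $i$ have sign $(-1)^{y_i}$. We need two kinds of tests.

**Parity tests.** For any $\log K$ affine functions of $y$ over $\mathbb F_2$, there is a test with $\tau(e)=e^-$ that $\omega_y$ fails exactly when all these functions vanish. To obtain it, feed each $\Pi_i$ with suitable constants and literals.

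**Checks.** Two leaves $a,a'$ belonging to the same input have a $\vee$-gate as lowest common ancestor, because the children of a $\wedge$-gate involve disjoint inputs. Hence constants at the other leaves can reduce $\Phi$ to the condition "$a$ has sign $+$ or $a'$ has sign $-$". Take this test for each such ordered pair, and add the test "$e$ has sign $+$". These are the *checks*. Their number $J$ is at most $\lambda^2$. An orientation passes all checks if and only if it agrees with some $\omega_y$ at the homes.

### A.2 Words as Time Series

Put

$$k=|Z|,\quad \ell=5k+3,\quad A=20\ell,\quad V=200\ell^2,\quad P=4\ell V^2,\quad M=\lfloor m/(2\ell)\rfloor .$$

Assume $n\ge\ell$ and $M\ge P^3$. Let the letters be distinct multiples of $A$ such that all numbers $a\pm1$ lie in $[V,1.1V]$.

Let $\langle w\rangle$ arise from $[w]$ by inserting the *separator* $(0,-A,0)$ before, between and after the pairs. Then $\langle Z^\omega\rangle$ has length $\ell$. Consecutive entries are distinct, and distinct values differ by at least two.

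To *stretch* a sequence, replace each entry by a *run* of $M$ copies, and extend the first run until the length is $m$. We use the following series.

- $x_\tau$ is the stretched sequence $\langle X\rangle$ of the test $\tau$.
- $x_+$ and $x_-$ arise from $\langle Z^\omega\rangle$ by replacing the pair of each letter $a$ with the single entry $a+1$ or $a-1$, respectively, and stretching. They do not depend on $\omega$.
- $z_y$ is $\langle Z^{\omega_y}\rangle$, with its first entry repeated until the length is $n$.

The number $\Gamma(\tau)=\|\langle Z^\omega\rangle\|^2-\|\langle X\rangle\|^2$ does not depend on $\omega$. It lies in $[0,P]$, because the root of $\Phi$ is a $\vee$-gate and so $Z$ contains all letters of $X$ with multiplicity.

**Lemma A.2.** *We have $\operatorname{dtw}^2(z_y,x_\pm)\le4k$. If $\omega_y$ passes $\tau$, then $\operatorname{dtw}^2(z_y,x_\tau)\le\Gamma(\tau)$. If $\omega_y$ fails a parity test $\tau$, then $\operatorname{dtw}^2(z_y,x_\tau)\le\Gamma(\tau)+4M+4$.*

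*Proof.* For $x_\pm$, align each pair with its run at cost four.

For a passed test, use the embedding of Lemma A.1. Match the first separators, the embedded letters and the separators following them. Align each skipped entry of $z_y$ with the last zero of the preceding matched separator. The cost is the sum of squares of the skipped entries, which is $\Gamma(\tau)$.

A failed parity test would be passed if the home of $e$ were reversed. Use that embedding. Aligning the two runs of $e^-$ with the pair $e^+$ costs $4M+4$. ∎

Write $\langle Z^\omega\rangle=(\bar z_1,\dots,\bar z_\ell)$ and let $0\le d\le\frac12$. A series $z$ has *form $\omega$ with deviation $d$* if it splits into $\ell$ consecutive blocks as follows. If $\bar z_i$ belongs to a letter, block $i$ is a single point within $d$ of $\bar z_i$. Otherwise, block $i$ lies within $A/4$ of $\bar z_i$ and contains a point within $d$ of it. In both cases, call such a point the *representative* of the block. The series $z$ determines $\omega$.

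**Lemma A.3.** *Let $z$ have form $\omega$ with deviation $d$. If $\omega$ fails $\tau$, then $\operatorname{dtw}^2(z,x_\tau)\ge4M(1-d)$. If $\omega$ passes $\tau$, then $\operatorname{dtw}^2(z,x_\tau)\ge\Gamma(\tau)-Pd$.*

*Proof.* Fix a warping path. Block $i$ *anchors* a run if the run has value $\bar z_i$ and is aligned with a point of the block. A run without an anchor costs at least $M(2-d)^2\ge4M(1-d)\ge P$, which gives both claims.

Otherwise choose one anchor for each run. The anchors increase strictly, because consecutive runs have different values. By Lemma A.1, $\omega$ passes $\tau$.

Assign each chosen anchor to its run, and each other block to a run aligned with its representative. This assignment is monotone. Let $v_i$ be the value of the run assigned to block $i$, and let $\sum'$ range over the blocks that are not chosen anchors. Since $|\bar z_i-v_i|\le2V$, the path costs at least

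$${\sum}'(\bar z_i-v_i)^2-Pd=\Gamma(\tau)-Pd+{\sum}'(v_i^2-2v_i\bar z_i).$$

We show that the last sum is nonnegative by grouping its terms.

1. Runs of value zero contribute nothing.
2. The blocks assigned to a run of value $-A$ form an interval containing its anchor. Each further entry $-A$ contributes $-A^2$, each zero contributes $A^2$, and letter entries contribute positively. There is a zero between any two entries $-A$, so the total is nonnegative.
3. The blocks assigned to the two runs of one letter form an interval containing both anchors. Suppose that it meets $j$ pairs. It has at most $2j-2$ further letter entries, each contributing at least $-1.21V^2$. It has at least $3j-3$ separator entries, each contributing at least $V^2$. The total is again nonnegative. ∎

The next lemma forces this form on all near-minimizers. Let $w_+,w_-\ge\frac13$ with $w_++w_-\le1$, and put

$$G(z)=w_+\operatorname{dtw}^2(z,x_+)+w_-\operatorname{dtw}^2(z,x_-),\qquad G_0=4k(w_++w_-).$$

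**Lemma A.4.** *If $G(z)\le G_0+\frac14$, then $z$ has some form $\omega$ with a deviation $d$ such that $G(z)\ge G_0-Pd+Md^2/6$.*

*Proof.* Both squared distances are at most $3\ell$. On optimal paths, aligned points are therefore within $\sqrt{3\ell}<A/4-1$ of each other and have the same nearest multiple of $A$. Consecutive runs of $x_\pm$ have different nearest multiples. Hence $z$ splits into intervals, one per run, and both paths align each interval exactly with its run.

An interval $B$ aligned with a run of value $v$ costs at least each of

$$M\min_{u\in B}(u-v)^2\qquad\text{and}\qquad\sum_{u\in B}(u-v)^2+(M-|B|)\min_{u\in B}(u-v)^2 .$$

Let $d$ be the largest value of $\min_{u\in B}|u-v|$ over all runs of both series. Then $d^2\le3\ell/M$, so $Pd\le\frac14$.

Consider the interval of a letter $a$. Each of its points $u$ contributes

$$w_+(u-a-1)^2+w_-(u-a+1)^2\ge\tfrac23$$

to $G(z)$. Thus $|B|\le M/2$. The interval has two distinct points within $d$ of $a+1$ and $a-1$. Together they contribute at least $4(w_++w_-)(1-d)$.

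Let $E$ count all further points in letter intervals. The run that defines $d$ contributes an additional $Md^2/6$ or more. Hence

$$G(z)\ge G_0-Pd+\tfrac23E+Md^2/6 .$$

The hypothesis now forces $E=0$. The order of the two points in each letter interval defines $\omega$. ∎

For large approximation ratios we use the length constraint instead. Suppose that $2n\le m$. In the *prefixed construction*, every series starts with the same $n-\ell$ entries $-m,-2m,-m,\dots$. The first run after this prefix is shortened so that the lengths remain $m$ and $n$. All runs of the stretched parts still have length at least $M$, and Lemma A.2 remains valid.

**Lemma A.5.** *In the prefixed construction, suppose that $z\in\mathbb R^n$ satisfies $\operatorname{dtw}^2(z,x_\pm)<M/4$ for both signs. Then the last $\ell$ entries of $z$ lie within $\frac12$ of some $\langle Z^\omega\rangle$. Moreover, $\operatorname{dtw}^2(z,x_\tau)\ge M$ for every test $\tau$ that $\omega$ fails.*

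*Proof.* Aligned points are within $\sqrt m/2$ of each other. The prefix therefore uses an initial segment of at least $n-\ell$ points of $z$, all below $-m/2$.

Every stretched run of $x_\pm$ is aligned with a point within $\frac12$ of its value. For each sign these points increase strictly in position, and they lie outside the initial segment. They include $3(k+1)$ points near separator values, $k$ points near values $a+1$, and $k$ points near values $a-1$. These three groups are disjoint and use up all $\ell$ available points. Thus both paths use the same separator points, and the first claim follows.

If every stretched run of $x_\tau$ were aligned with a point within $\frac12$ of its value, $\omega$ would pass $\tau$ by Lemma A.1. For a failed test, some run is therefore aligned only with points at distance at least $\frac32$. It costs at least $M$. ∎

### A.3 Weak Observations Cannot Be Accumulated

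Let $\mathcal A$ be a finite set of addresses and let $h:\mathcal A\to[K]$. An *observation* of $h$ is a pair $(a,b)$ with $a$ uniform in $\mathcal A$. The label $b$ equals $h(a)$ with probability $(1-\varepsilon)/K$, and is otherwise uniform on the other values.

**Proposition A.6.** *Let $N\ge100$, $K\ge48q$, $0<\varepsilon\le1$ and $K/\varepsilon^2\ge2^{15}q^4S$. Put*

$$\nu=8q,\qquad\eta=N^{-4q},\qquad D=\nu\lceil\log(12\nu/\eta)\rceil .$$

*Suppose that $|\mathcal A|\ge100\nu^2N^2$ and that $h$ is random, with any $\nu D$ values independent and uniform. Let $\mathcal E$ be a relation with $\Pr[(o,h)\in\mathcal E]\le\eta$ for every fixed $o$. If a $(q,S)$-algorithm reads $N$ observations of $h$, independent given $h$, then its output $o$ satisfies $\Pr[(o,h)\in\mathcal E]\le0.01$.*

*Proof.*

**1. Setup.** Choose $N$ disjoint random blocks of $\lfloor|\mathcal A|/N\rfloor\ge\nu^2N$ addresses. Draw the $j$-th address from the $j$-th block. This yields uniformly random distinct addresses, so it changes probabilities by at most $N^2/(2|\mathcal A|)\le0.001$. Fix the blocks and the random string of the algorithm.

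Under the *null distribution*, the labels are uniform and all observations are independent of each other and of $h$. Write $\mathbb E$ for null expectation. The true density of observation $j$ relative to it is $L_j=1+\xi_j\le2$, where

$$\xi_j=-\varepsilon\ \text{ if } b_j=h(a_j),\qquad \xi_j=\frac{\varepsilon}{K-1}\ \text{ otherwise}.$$

For a fixed observation, $\xi_j$ has mean zero and variance at most $2\varepsilon^2/K$ over $h$. Put $L_{>t}=\prod_{j>t}L_j$.

Fix a number $e\le q$ of epochs. Let $C_t=C_t^e$ list the states reached after position $t$ in the first $e$ epochs. The list $C_N$ determines $C_0$. For $t\le u$, let $\mathcal B(C_t,C_u)$ be the set of observation segments at positions $t+1,\dots,u$ that carry each state of $C_t$ to the corresponding state of $C_u$. We use the following fact.

> **(R)** Condition the null distribution on $C_N$ and on $C_t$ at any chosen cuts $t$. Then $h$ and the segments between consecutive cuts are independent, and each segment is uniform on its set $\mathcal B$.

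Indeed, following the execution in time shows that the conditioning event is the product of these sets.

**2. A moment bound.** Fix $t$. For complex $\zeta$, let $\mu_u(\zeta)$ be the average of $\prod_{t<j\le u}(1+\zeta\xi_j)$ over $\mathcal B=\mathcal B(C_t,C_u)$. It is a function of $(C_t,C_u,h)$. In Steps 2 and 3, suppose that all values of $h$ are independent. We claim that

$$\|\mu_u(\zeta)\|_\nu\le2\qquad\text{whenever }|1-\zeta|\le1+1/\nu. \tag{1}$$

For such $\zeta$, every factor satisfies $|1+\zeta\xi_j|\le1+1/\nu$. For $\xi_j=-\varepsilon$ this follows from $1-\varepsilon\zeta=(1-\varepsilon)+\varepsilon(1-\zeta)$. For the other value it follows from $|\zeta|\le3$ and $K\ge6\nu$.

Fix $\mathcal B$ and expand $|\mu_u(\zeta)|^\nu$ using $\nu$ independent uniform elements of $\mathcal B$. Because the address blocks are disjoint, the expectation over $h$ factors over positions. At one position, the factor is $\mathbb E_h\prod_{i\le\nu}(1+\chi_i)$, where $\chi_i$ is $\zeta$ or $\bar\zeta$ times the value of $\xi$ in the $i$-th copy.

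This factor equals one if the $\nu$ addresses are distinct. In general we have

$$\prod_i(1+\chi_i)=1+\sum_i\chi_i+\sum_{i<i'}\chi_i\chi_{i'}\prod_{l>i'}(1+\chi_l).$$

By Cauchy–Schwarz, the factor therefore has modulus at most $1+\kappa$, where $\kappa=26\nu^2\varepsilon^2/K$. The hypothesis gives $2qS\kappa\nu\le1$.

Let $Y$ count the positions at which two copies have the same address. For unconditioned copies, $\mathbb E\exp(Y)\le\exp(1)$, by the size of the blocks. Conditioning each copy on $\mathcal B$ multiplies this bound by at most $\Pr(\mathcal B)^{-\nu}$. Jensen's inequality gives

$$\mathbb E_h|\mu_u(\zeta)|^\nu\le\exp(\kappa)\Pr(\mathcal B)^{-\kappa\nu}.$$

There are at most $2^{2qS}$ pairs $(C_t,C_u)$, and each occurs with probability at most $\Pr(\mathcal B)$. Hence $\mathbb E[1/\Pr(\mathcal B)]\le2^{2qS}$. A second use of Jensen's inequality gives $\mathbb E|\mu_u(\zeta)|^\nu\le2\exp(\kappa)\le4$. This proves (1).

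**3. Approximation by low degree.** Say that a function has *degree at most $D$* if it is a linear combination of functions that each depend on at most $D$ values of $h$. Put $w_0=(1+1/\nu)^{-1}$ and

$$\varphi(w)=1-\frac{w_0-w}{w_0(1-w_0w)} .$$

This map sends the unit disc onto the disc in (1), with $\varphi(0)=0$ and $\varphi(w_0)=1$.

Write $\mu_u(\varphi(w))=\sum_iV_iw^i$. The coefficient $V_i$ is real and has degree at most $i$, because $\varphi(0)=0$. Cauchy's formula and (1) give $\|V_i\|_\nu\le2$. Put $\mu_u=\mu_u(1)$ and $\tilde\mu_u=\sum_{i\le D}V_iw_0^i$. Then

$$\|\tilde\mu_u-\mu_u\|_\nu\le2\nu\,2^{-D/\nu}\le\eta/6,\qquad\|\tilde\mu_u\|_\nu\le3 .$$

Let $\mathcal F_u$ denote the information $(C_t,C_u,C_N,h)$. By (R), $\mathbb E[\mu_{u-1}L_u\mid\mathcal F_u]=\mu_u$. Consequently,

$$\big\|\mathbb E[\tilde\mu_{u-1}L_u\mid\mathcal F_u]-\tilde\mu_u\big\|_2\le\eta/2,\qquad\mathbb E\,\tilde\mu_u^{\,\nu}\le3^\nu. \tag{2}$$

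Both statements concern expectations of functions of degree at most $\nu D$. They therefore also hold for the actual distribution of $h$, to which we now return.

**4. Clipping.** Let $g_u$ be $\tilde\mu_u$ clipped to $[-N,N]$, so that $g_t=1$. Put

$$r_u=\mathbb E[g_{u-1}L_u\mid\mathcal F_u]-g_u .$$

By (R), $r_u$ depends only on $(C_t,C_u,h)$. We have $|r_u|\le3N$. Since $\mathbb E|g_u-\tilde\mu_u|\le3^\nu N^{1-\nu}$, inequality (2) gives

$$\mathbb E|r_u|\le\eta/2+3^{\nu+1}N^{1-\nu}\le\eta. \tag{3}$$

**5. Induction on the epochs.** Let $\alpha_e$ be the supremum of $\mathbb E[\beta L_{>t}]$ over all $t$ and all functions $\beta(C^e_t,C^e_N,h)\in[0,1]$ with $\mathbb E\beta\le\eta$. Clearly $\alpha_0\le\eta$.

For $e\ge1$, use the identity

$$L_{>t}=g_N+\sum_{u>t}(g_{u-1}L_u-g_u)L_{>u}.$$

Given $\mathcal F_u$, the observations up to $u$ are independent of those after $u$. Thus

$$\mathbb E[\beta L_{>t}]=\mathbb E[\beta g_N]+\sum_{u>t}\mathbb E[\beta r_uL_{>u}]\le N\eta+\sum_{u>t}\mathbb E\big[|r_u|L_{>u}\big].$$

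The lists $C_t^e$ and $C_u^e$ are determined by $C_N^{e-1}$ and the observations up to $u$. Applying (R) to $e-1$ epochs therefore gives

$$\mathbb E\big[|r_u|L_{>u}\big]=\mathbb E[\beta'L_{>u}],\qquad\beta'=\mathbb E\big[|r_u|\ \big|\ C_u^{e-1},C_N^{e-1},h\big].$$

By (3), $\beta'/(3N)$ is admissible for $\alpha_{e-1}$. Hence $\alpha_e\le N\eta+3N^2\alpha_{e-1}$, and so

$$\alpha_q\le(4N^2)^q\eta\le4/N^2 .$$

Finally, take $t=0$ and let $\beta$ indicate the event $(o,h)\in\mathcal E$. Under the null distribution $o$ is independent of $h$, so $\mathbb E\beta\le\eta$. The true probability of the event is at most $4/N^2+0.001\le0.01$. ∎

### A.4 The Lower Bound: Proof of Theorem 3.1

Throughout, $\Lambda^{O(1)}$ has an absolute exponent independent of $c$. We choose $c$ sufficiently large at the end.

**1. Parameters.** Put $S_1=2^{15}q^4S$ and distinguish two cases.

- *Case I: $m\le2S$.* Let $K$ be the least power of two with $K\ge m$, and put $\varepsilon=\sqrt{K/S_1}\le1$.
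- *Case II: $m>2S$.* Let $K$ be the least power of two with $K\ge S_1$, and put $\varepsilon=1$. Use the prefixed construction, which is available because $m>2n$.

In both cases $K\ge48q$ and $S_1\le K/\varepsilon^2\le2S_1$.

Take $\nu$, $\eta$ and $D$ from Proposition A.6. Let $\mathcal A=\mathbb F_Q$, where $Q$ is the least power of two with $Q\ge\max\{K,4\nu D,100\nu^2N^2\}$. Let $r$ be the least power of two with $r\ge\nu D\log Q$.

A string $y\in\{0,1\}^r$ encodes a polynomial of degree less than $\nu D$ over $\mathbb F_Q$; surplus bits are ignored. Let $h_y(a)$ consist of the first $\log K$ bits of its value at $a$. For uniform $s\in\{0,1\}^r$, any $\nu D$ values of $h_s$ are independent and uniform. Each bit of $h_y(a)$ is linear in $y$. Hence there is a parity test $\tau(a,b)$ that $\omega_y$ fails exactly when $h_y(a)=b$.

The numbers $r,\ell,P,J$ are at most $\Lambda^{O(1)}$. Thus $n\ge\ell$ and $M\ge P^3$, and all entries lie in $[-2m,2m]$.

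**2. The distribution.** Put $\vartheta=1/(100P)$. For a string $s$, the distribution $\mathcal D_s$ returns:

- with probability $\vartheta$, the series $x_{\tau(a,b)}$ for an observation $(a,b)$ of $h_s$;
- with probability $\vartheta$, the series of a uniformly random check;
- otherwise $x_+$ or $x_-$, with equal probability.

**3. The algorithm misses $s$.** From the output $z$, read off an orientation: its form in Case I, or the orientation of its last $\ell$ entries in Case II. If this orientation exists and passes all checks, let $y$ be the string that it encodes. Otherwise put $y=0$. The string $y$ is a function of $z$ alone.

Call $y$ *close* to $s$ if $h_y$ and $h_s$ agree on at least half of all addresses. For fixed $y$ and uniform $s$, count the sets of $\nu D$ addresses on which they agree. Markov's inequality bounds the probability of closeness by

$$K^{-\nu D}\binom{Q}{\nu D}\Big/\binom{Q/2}{\nu D}\le(4/K)^{\nu D}\le\eta .$$

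A stream of observations of $h_s$ can be converted into a sample from $\mathcal D_s$ without extra memory. The random string decides which positions to replace by checks or by $x_\pm$, and decides identically in every epoch. By Proposition A.6, we can fix $s$ such that the decoded $y$ is close to $s$ with probability at most $0.01$.

**4. Frequencies.** Let $w_\pm$ be the frequencies of $x_\pm$ in the sample. Let $\rho(y)$ be the fraction of the sample consisting of observation tests that $\omega_y$ fails. Its expectation is

- at most $2\vartheta/K$ for every $y$;
- equal to $\vartheta(1-\varepsilon)/K$ for $y=s$;
- at least $\vartheta(1-\varepsilon/2)/K$ if $y$ is not close to $s$.

By Bernstein's inequality, some $\rho(y)$ deviates from its expectation by more than $\vartheta\varepsilon/(8K)$ with probability at most $2^{r+1}\exp(-\Omega(N\vartheta\varepsilon^2/K))$. Recall that $K/\varepsilon^2\le2S_1$ and $N\ge S\Lambda^c$. Together with Chernoff bounds for the other frequencies, this shows that with probability at least $0.99$:

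- $w_\pm\ge\frac13$, and all tests together have frequency at most $3\vartheta$;
- every check has frequency at least $\vartheta/(2J)$;
- $\rho(y)\le3\vartheta/K$ for all $y$;
- $\rho(y)-\rho(s)\ge\vartheta\varepsilon/(4K)$ for all $y$ not close to $s$.

The same statements hold with probabilities in place of frequencies. The rest of the proof therefore covers both Fréchet functions. Assume these statements, and assume that the decoded $y$ is not close to $s$.

We have $F_*>0$. Indeed, a point aligned with a value $a+1$ of $x_+$ is also aligned with some value of $x_-$, and these two values differ by at least two.

**5. Case I.** Here $1/(8\ell)\le M/K\le1/(2\ell)$. Let $\bar\Gamma\le3\vartheta P$ be the sum of $\Gamma(\tau)$ over all tests in the sample, weighted by frequency. Lemma A.2 gives

$$F_*\le G_0+\bar\Gamma+(4M+4)\rho(s)\le G_0+0.1\le\ell. \tag{4}$$

If $F(z)>G_0+\frac14$, then $F(z)-F_*\ge0.15$. Otherwise Lemma A.4 applies and gives a form $\omega$ with deviation $d$. If $\omega$ failed a check, Lemma A.3 would give $F(z)\ge M\vartheta/J>\ell$, a contradiction. So $\omega$ encodes $y$.

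Lemmas A.3 and A.4 now give

$$F(z)\ge G_0+\bar\Gamma-2Pd+\frac{Md^2}{6}+\rho(y)\big(4M(1-d)-P\big).$$

We have $M\rho(y)\le1$ and $M\rho(s)\le1$. Also $Md^2/6-3Pd\ge-13.5P^2/M$. Subtracting (4) yields

$$F(z)-F_*\ge4M\big(\rho(y)-\rho(s)\big)-\frac{15P^2}{M}\ge\frac{\vartheta\varepsilon}{8\ell}-\frac{15P^2}{M}\ge\frac{\vartheta\varepsilon}{16\ell}.$$

The last step uses $M\ge m/(4\ell)$, $m\ge\Lambda^c$, and $\varepsilon\ge2^{-8}q^{-2}m^{-1/2}$, which follows from $S\le m^2$. Since $F_*\le\ell$, the relative error is at least $\Lambda^{-c_1}\sqrt{m/S}$ for an absolute constant $c_1$.

**6. Case II.** Since $\varepsilon=1$, the orientation $\omega_s$ passes every test in the sample. Lemma A.2 gives $F_*\le P$.

If $\operatorname{dtw}^2(z,x_\pm)\ge M/4$ for one of the signs, then $F(z)\ge M/12$. Otherwise Lemma A.5 gives an orientation $\omega$. If it fails a check, then $F(z)\ge M\vartheta/(2J)$. If it passes all checks, then $F(z)\ge M\rho(y)\ge M\vartheta/(4K)$.

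In every case $F(z)\ge M\vartheta/(4JK)$. After enlarging $c_1$, we obtain $F(z)/F_*\ge\Lambda^{-c_1}m/S$.

**7. Combining the cases.** If $m/S\le2$, Case I proves the theorem. If $m/S\ge2\Lambda^{c_1}$, Case II gives relative error at least $\Lambda^{-c_1}m/(2S)$.

In between, regard the algorithm as having $\lceil m/2\rceil$ bits and apply Case I. This changes $S$ only by a factor $\Lambda^{O(1)}$, so the sample is still large enough. The relative error is at least $\Lambda^{-c_1}\ge\Lambda^{-2c_1}m/(2S)$. A sufficiently large $c$ covers all three ranges. ∎

### A.5 Summaries of Time Series: Proof of Lemma 4.0

The *energy* of an interval of $x$ is the sum of squared deviations from its average. The energy of an interval is at least the total energy of any disjoint subintervals. Put

$$E_0=\min_{z\in\mathbb R^n}\operatorname{dtw}^2(z,x),\qquad\gamma=\frac{\theta^2E_0}{100n}.$$

Cut $x$ from left to right into maximal *pieces* of energy at most $\gamma$.

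An optimal alignment for $E_0$ partitions $x$ into at most $n$ intervals of total energy at most $E_0$. Group consecutive pieces into disjoint pairs, each of which has energy greater than $\gamma$. At most $n-1$ pairs cross a boundary of the partition. There are at most $100n/\theta^2$ other pairs, and none if $E_0=0$. So there are $O(n/\theta^2)$ pieces.

Let $\bar x$ replace each entry by the average of its piece. Put $e=x-\bar x$ and

$$\psi(z)=\operatorname{dtw}^2(z,\bar x)+\|e\|^2 .$$

This function is determined by the length, sum and sum of squares of each piece.

Fix $z$ and a path $p$, and consider $C_p(z,x)-C_p(z,\bar x)-\|e\|^2$. A piece aligned with only one element of $z$ contributes zero. There are at most $n-1$ other pieces, and at most $n-1$ repeated uses of their entries. So the sum of $e_j^2$ over the points of $p$ in these pieces is at most $2n\gamma$.

Each such point contributes $-2(z_i-x_j)e_j-e_j^2$ to $C_p(z,x)-C_p(z,\bar x)$. By Cauchy–Schwarz and $E_0\le C_p(z,x)$,

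$$\big|C_p(z,x)-C_p(z,\bar x)-\|e\|^2\big|\le2\sqrt{2n\gamma\,C_p(z,x)}+3n\gamma\le\theta\,C_p(z,x).$$

Minimizing over $p$ proves the lemma. ∎

### A.6 The Upper Bound: Proof of Theorem 4.1

**1. Candidates.** As observed in [21], $F$ is the minimum of finitely many strictly convex quadratics, one for each choice of warping paths. Each coordinate of the minimizer of such a quadratic is an average of at most $Nm$ sample entries. Hence $\mathcal G$ contains a minimizer $z^*$ of $F$. For the same reason it contains a nearest series of length $n$ to each sample series. We have $\log|\mathcal G|=O(nL)$.

**2. The reference series.** The distance $d_F$ satisfies the triangle inequality [9]. For series of length at most $m$, we have $d_F^2\le\operatorname{dtw}^2\le2m\,d_F^2$.

If $x'$ is the series picked in the first epoch, then

$$d_F(z^0,x^{(j)})\le2\operatorname{dtw}(z^*,x')+\operatorname{dtw}(z^*,x^{(j)}).$$

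Thus $\mathbb EW\le9F_*$, and $W\le900F_*$ with probability at least $0.99$. If $W=0$, then $F(z^0)=0$ and we are done. Otherwise $\sum_j\sigma_j=2N$, and the triangle inequality gives

$$R(z)\le2F(z)+3W,\qquad\operatorname{dtw}^2(z,x^{(j)})\le4m\sigma_jR(z). \tag{5}$$

**3. Concentration.** Fix $z\in\mathcal G$. Lemma 4.0 gives

$$|\Delta_{j,i}(z)|\le2^{1-i}\operatorname{dtw}^2(z,x^{(j)}),\qquad|\mathbb E\hat F(z)-F(z)|\le\delta'F(z)/2 .$$

The terms of $\hat F(z)$ are independent, and only those with $\pi_{j,i}<1$ are random. By (5), each random term has absolute value at most $16mR(z)/(T\delta')$. The sum of their variances is at most $16(I+1)mR(z)F(z)/T$.

Apply Bernstein's inequality and a union bound over $\mathcal G$. With probability at least $0.99$, every $z\in\mathcal G$ satisfies

$$|\hat F(z)-\mathbb E\hat F(z)|\le\sqrt{\delta\delta'R(z)F(z)}+\delta R(z)/2 .$$

It follows that $|\hat F(z)-F(z)|\le\delta'F(z)+\delta R(z)$.

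**4. Accuracy.** The output $\hat z$ satisfies

$$(1-\delta')F(\hat z)\le\hat F(\hat z)+\delta R(\hat z)\le\hat F(z^*)+\delta R(z^*)\le(1+\delta')F_*+2\delta R(z^*).$$

By (5), $R(z^*)\le2702F_*$. Since $\delta'\le\min\{\delta,\frac12\}$, we obtain $F(\hat z)\le(1+O(\delta))F_*$. This is at most $(1+\varepsilon)F_*$ for the stated choice of $\delta$.

**5. Memory.** The series $z^0$ and the number $W$ take $O(nL)$ bits. At level $i$, the expected number of stored terms is at most $2T4^{-i}$. Each takes $O(n4^iL)$ bits, including the number $d_F(z^0,x^{(j)})$ that determines its weight. The expected total is

$$O\big((I+1)TnL\big)=O\big(mn^2L^4(\varepsilon^{-1}+\varepsilon^{-2})\big).$$

Abort if 100 times this bound is exceeded. By Markov's inequality this happens with probability at most $0.01$. The total failure probability is at most $0.03$. ∎
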